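# Rank-$r$ decision trees, read from left to right, are $r$-decision lists

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this note, we give a two-paragraph proof of Blum's theorem that a rank-$r$ decision tree with $m$ leaves is equivalent to an $r$-decision list of length at most $m$. The list is read off a suitable drawing of the tree and checked directly, without a lemma, an induction on trees, or any pruning. The list is the one that the familiar recursive construction produces; the simplification is in the proof.

*Keywords:* Machine learning theory, decision trees, decision lists, rank

## 1. Introduction

Decision lists were introduced by Rivest [7], and the rank of a decision tree by Ehrenfeucht and Haussler [5]. Blum [3] connects the two: every rank-$r$ decision tree with $m$ leaves can be rewritten as an $r$-decision list of length at most $m$. Algorithms that learn decision lists therefore also learn trees of small rank. Galesi [6] characterizes the lists that correspond to such trees. In this note, we prove Blum's theorem, with the same bounds, by writing down the whole list at once.

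Blum's proof begins with a lemma that finds a leaf of depth at most $r$. It turns the path to that leaf into an item and splices the leaf and its parent out of the tree. It then argues that the new tree is correct on the remaining examples and has no larger rank, and concludes by induction on the number of leaves.

The simplest earlier proof that we know is a recursion at the root, which we recall as folklore. One converts both subtrees, conjoins the appropriate root literal to every term in the list of the lower-rank subtree, and appends the other list. An induction carries equivalence, term size, length and the presence of a default item through this operation, with one case for examples that enter each subtree. The proof below needs no base case, no induction hypothesis, no lists for subtrees and no case distinction on the example. It arrives at the same list, so the saving over the recursion is more modest than the saving over Blum's argument.

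Both ideas that we use have appeared separately. Listing the leaves in order and keeping only the successful tests is how first-order decision trees are translated into decision lists; see Blockeel and De Raedt [2] and Yan et al. [8, Proposition 1]. Amireddy, Jayasurya and Sarma [1, Lemma 4.1] give a size-preserving conversion for trees with monotone queries, which they trace to Blum. Counting the edges that lead to lower-rank children underlies the identification of rank with "guessing complexity" by Cornelissen, Mande and Patro [4, Claim 3.3]. Our contribution is only to join these two ideas in a direct proof. We have not seen that proof written down, though it may be known to specialists. It does not rely on any of the results just cited.

### 1.1. Definitions

An *example* is an assignment $x\in\{0,1\}^n$ to the variables $v_1,\dots,v_n$. A *literal* is a variable $v_i$ or its negation $\overline{v_i}$, and a *term* is a conjunction of literals. Every example satisfies the empty term, written *true*.

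An *$r$-decision list* of *length* $m$ is a sequence of items $(t_1\Rightarrow b_1,\dots,t_m\Rightarrow b_m)$, where each $t_j$ is a term with at most $r$ literals, each $b_j$ is a bit, and $t_m$ is *true*. Its value on $x$ is $b_j$ for the first $j$ such that $x$ satisfies $t_j$.

A *decision tree* is a finite rooted tree in which each leaf $\ell$ carries a bit $b_\ell$, and each internal node tests some variable $v_i$ and has two outgoing edges, labeled $v_i$ and $\overline{v_i}$. A variable may be tested more than once. An example starts at the root and follows the edges whose literals it satisfies. The value of the tree is the bit at the leaf reached. Since the literals are written on the edges, we may draw the two children of a node in either order.

The *rank* of a leaf is $0$. A node whose children have ranks $p\le q$ has rank $q$ if $p<q$, and rank $q+1$ if $p=q$. In particular,

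$$\text{the rank of the node is greater than } p \text{ and at least } q. \tag{1}$$

The rank of a tree is that of its root.

## 2. The containment theorem

The idea is that when the leaves are tried from left to right, only the left turns need to be checked. The rank tells us which child to put on the left so that left turns are few.

**Theorem 1** (Blum [3]). *Every decision tree of rank $r$ with $m$ leaves computes the same function as some $r$-decision list of length at most $m$.*

**Proof.** Draw the tree with a child of least rank on the left at every internal node. For each leaf $\ell$, let $t_\ell$ be the conjunction of the literals on the *left* edges of the path from the root to $\ell$. List the $m$ items $t_\ell\Rightarrow b_\ell$, taking the leaves from left to right. By (1), the rank never rises along a path and falls at every left edge, so each term has at most $r$ literals. The last term is empty, so this is an $r$-decision list.

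Let $\ell$ be the leaf reached by an example $x$. Then $x$ satisfies $t_\ell$. The path to any earlier leaf $\ell'$ branches off the path of $x$ by a left edge, whose literal is in $t_{\ell'}$ and is false on $x$. So $t_\ell$ is the first term that $x$ satisfies, and the list outputs $b_\ell$, as the tree does. $\square$

For instance, the following rank-2 tree is drawn as the proof requires, with `~` denoting negation.

```
                 [v1]
          ~v1 /        \ v1
          [v2]          [v3]
     ~v2 /    \ v2   v3 /    \ ~v3
        1      0       1     [v4]
                        ~v4 /    \ v4
                           0      1
```

Its five leaves give the 2-decision list

$$(\,\overline{v_1}\wedge\overline{v_2}\Rightarrow 1,\quad \overline{v_1}\Rightarrow 0,\quad v_3\Rightarrow 1,\quad \overline{v_4}\Rightarrow 0,\quad \mathit{true}\Rightarrow 1\,).$$

If a path tests a variable twice, a term may contain both that variable and its negation. Such an item is never used and may be deleted.
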